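# Maximum Likelihood, Minimum Damage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under isotropic Gaussian noise, the maximum likelihood quantum state is the 2-norm projection of a possibly nonphysical matrix onto the density matrices. We ask how much farther from the truth this projection can move the estimate in trace distance. We find the worst-case factor exactly in every dimension $d$. It is $1$ for a qubit, exceeds $1$ for $d\ge3$, and tends to $4/3$. No other way of enforcing physicality has a smaller factor. For channels in diamond distance, the best possible worst-case factor tends to $2$, but that of maximum likelihood is $\Theta(d^{3/2})$. Polynomial damage persists under random noise. For large $d$ and each sufficiently small Gaussian noise level, we give a channel on which maximum likelihood is, with high probability, at least of order $\sqrt d$ less accurate than the raw data. With Haar-random inputs and measurements, the projection needs of order $d^7/\epsilon^2$ shots to guarantee a small diamond error $\epsilon$ with high confidence, although $O(d^6/\epsilon^2)$ suffice before projecting.

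---

*Striving to better, oft we mar what's well*—Shakespeare, King Lear

When an experiment returns an impossible answer, it seems that replacing it by the nearest possible one can only help. In tomography, the impossible answer is a trace-one Hermitian matrix $\mu$ with negative eigenvalues. Smolin, Gambetta and Smith [1] showed that under isotropic Gaussian noise the maximum likelihood (ML) state $\mathcal P(\mu)$ is the state nearest to $\mu$ in the 2-norm. They computed it with one diagonalization and suggested carrying the method over to channels.

In the 2-norm this step does help, since projection onto a convex set never increases the distance to a point of the set. But states are distinguished according to the trace norm, and channels according to the diamond norm. Can enforcing physicality make an estimate worse in these norms, and would another method be safer?

Call a trace-one Hermitian matrix a *candidate*. For a rule $\mathcal R$ taking candidates to states, define its *damage* as the least $\gamma$ such that
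$$\|\mathcal R(\mu)-\rho\|_1\le\gamma\,\|\mu-\rho\|_1$$
for all candidates $\mu$ and all states $\rho$. This makes no assumption on the errors, so it covers systematic ones too. For channels on $\mathbb C^d$, the candidates are the maps preserving Hermiticity and trace, and we use the diamond norm. We prove the following.

| Objects | Damage of ML | Least damage of any rule |
|---|---|---|
| States | $\kappa_d$, tending to $4/3$ | the same $\kappa_d$ |
| Channels | $\Theta(d^{3/2})$ | between $2-5/d$ and $2$ |

For states, error bounds for $\mathcal P$ were proved by Xia and Koltchinskii [2] and by Guţă, Kahn, Kueng and Tropp [3], and the bias of physical estimators was studied in [4]. The best earlier bound on the damage that we know of is $2$. It follows from the triangle inequality, because $\mathcal P(\mu)$ is also a nearest state in trace norm.

For channels, the 2-norm projection was developed in [5,6], and [7] compares it with other projections. Oufkir [8] showed that $d^6/\epsilon^2$ nonadaptive single-copy measurements are necessary for diamond error $\epsilon$, and sufficient up to logarithms. That upper bound and its successors [9,10] rely on controlling the projected matrix in operator norm. We show that the 2-norm projection does not attain this rate, and that it loses exactly a factor of order $d$ in the number of shots.

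We first reduce the question for states to one about two projectors and solve it. Next we treat channels with worst-case errors. We then construct a channel that the projection damages under any sufficiently spread-out noise of a given size, and apply this to Gaussian noise and to shot noise.

***Reduction to a pair of projectors***—The solution found in [1] is $\mathcal P(\mu)=(\mu-tI)_+$, where $t$ makes the trace one. Let $\Pi$ project onto the kernel of $\mathcal P(\mu)$. Then
$$\mathcal P(\mu)=\mu+Z-\frac{\operatorname{Tr}Z}{d}\,I,\qquad Z=\Pi Z\Pi\ge0. \tag{1}$$
Given another projector $Q$, choose $\tau\in[0,1]$ with $d\tau+\operatorname{Tr}(\Pi Q\Pi-\tau I)_+=\operatorname{Tr}Q$. This is possible by continuity. Put
$$W=(\Pi Q\Pi-\tau I)_+,\qquad G=Q-W. \tag{2}$$
Thus $\operatorname{Tr}G=d\tau$ and $\Pi G\Pi\le\tau\Pi$. The *spread* of $G$ is its largest eigenvalue minus its smallest.

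**Lemma 1**: If $\rho$ is a state and $Q$ projects onto the positive part of $\mathcal P(\mu)-\rho$, then
$$\|\mathcal P(\mu)-\rho\|_1\le \operatorname{spread}(G)\,\|\mu-\rho\|_1.$$

*Proof:* Let $X=\mathcal P(\mu)-\rho$. Since $W\ge0$ is supported on the range of $\Pi$, we have $\operatorname{Tr}WX=-\operatorname{Tr}W\rho\le0$. By (1),
$$\tfrac12\|X\|_1=\operatorname{Tr}QX\le\operatorname{Tr}GX=\operatorname{Tr}G(\mu-\rho)+\operatorname{Tr}(G-\tau I)Z .$$
The last term is nonpositive. The one before it is at most $\frac12\operatorname{spread}(G)\|\mu-\rho\|_1$, because $\mu-\rho$ is traceless. $\Box$

If $\mu$ and $\rho$ commute, so do $\Pi$ and $Q$, and then $0\le G\le I$. The projection therefore does no damage to classical probability distributions.

***Exact damage for states***—For $d\ge2$, let $\kappa_d$ be the positive root of
$$4d(d-1)\,\kappa(\kappa-1)=(d\kappa-2)^2, \tag{3}$$
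or equivalently of $d(3d-4)\kappa^2=4d(d-2)\kappa+4$. Explicitly,
$$\kappa_d=\frac{2d(d-2)+2\sqrt{d(d-1)(d^2-3d+4)}}{d(3d-4)} .$$
We have $\kappa_2=1$, and $1<\kappa_d<4/3$ for $d\ge3$. For example, $\kappa_3\approx1.053$, $\kappa_4\approx1.112$ and $\kappa_8\approx1.220$.

**Lemma 2**: For any projectors $\Pi$ and $Q$, the matrix $G$ in (2) has spread at most $\kappa_d$.

*Proof:* By Jordan's lemma, $\Pi$ and $Q$ are simultaneously block diagonal, with blocks of size one and blocks of size two on which both have rank one. Where $Q$ vanishes, so does $G$. On any other block,
$$G=|q\rangle\langle q|-w|e\rangle\langle e|$$
with unit vectors $q,e$ and $0\le w\le1$, and $|\langle e|q\rangle|^2=w+\tau$ whenever $w>0$. The traces $1-w$ of these blocks are nonnegative and sum to $d\tau$. On a block of size two with $w>0$, the eigenvalues are the numbers $1-k$ with
$$k(k-1)=w(k-w-\tau). \tag{4}$$

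Since $G\le I$, we may assume that its smallest eigenvalue is $1-k$ with $k>1$. This eigenvalue comes from a block of size two with $w>0$. Equation (4) gives $k(k-1)\le k^2/4$, so $k\le4/3$.

Suppose first that the largest eigenvalue belongs to the same block. Using $d\tau\ge1-w$ and maximizing over $w$,
$$\operatorname{spread}(G)^2=1+2w-3w^2-4w\tau\le\frac{4(d-1)^2}{d(3d-4)} .$$
This is at most $\kappa_d^2$, because $d(3d-4)\kappa_d^2\ge4d(d-2)+4=4(d-1)^2$.

Otherwise $d\ge3$, and the largest eigenvalue $1-\delta>0$ belongs to another block, of trace $1-v$. Now $d\tau\ge2-w-v$. We claim that
$$\delta\ge v/d. \tag{5}$$
This is clear if $v=0$, or if the block has size one, where $\delta=v$. In the remaining case, (4) reads $\delta(1+v-\delta)=v(v+\tau)$. Also $d(v+\tau)\ge dv+1-v\ge1+v$, and (5) follows.

Insert $d\tau\ge2-w-v$ into (4) for the first block and maximize over $w$. This gives $4d(d-1)k(k-1)\le(dk-2+v)^2$, that is,
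$$h(k):=2\sqrt{d(d-1)k(k-1)}-dk+2\le v .$$
We have $h(\kappa_d)=0$, and on $(1,4/3]$,
$$h'(k)=\sqrt{d(d-1)}\,\sqrt{4+\tfrac1{k(k-1)}}-d\ \ge\ \tfrac52\sqrt{d(d-1)}-d\ \ge\ d.$$
Hence $k\le\kappa_d+v/d$. By (5), the spread $k-\delta$ is at most $\kappa_d$. $\Box$

Several of our examples use the following consequence of the Schur complement criterion.

$(*)$ If $J\ge0$ and the compression of a Hermitian $M$ to $\ker J$ is positive definite, then $J+\epsilon M\ge0$ for all small $\epsilon>0$.

**Theorem 1**: For every $d\ge2$, the ML state has damage exactly $\kappa_d$, and no rule has smaller damage.

*Proof:* The two lemmas give the upper bound. It remains to show that every rule has damage at least $\kappa_d$. Put
$$\sigma_p=p|0\rangle\langle0|+(1-p)\frac{I-|0\rangle\langle0|}{d-1},\qquad \mu=\sigma_{-\epsilon}.$$
A rule with finite damage has $\mathcal R(\mu)\to\sigma_0$ as $\epsilon\to0$. Taking $\rho=I/d$ shows that its damage is at least $1$, which settles $d=2$.

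For $d\ge3$ write $\kappa=\kappa_d$, and set
$$w=\frac{d\kappa-2}{2(d-1)},\qquad \tau=\frac{2-w}{d}.$$
Then $w+\tau=\kappa/2+1/d<1$. Choose a unit vector $q$ in the span of $|0\rangle,|1\rangle$ with $|\langle0|q\rangle|^2=w+\tau$, and let
$$Q=|q\rangle\langle q|+|2\rangle\langle2|,\qquad G=Q-w|0\rangle\langle0| .$$
By (3), $k=\kappa$ solves (4). So $G$ has a unit eigenvector $\psi$ with eigenvalue $1-\kappa<0$, and necessarily $\langle0|\psi\rangle\ne0$. Fix $\theta>0$ and define
$$\rho=\mu-\frac{(1+\theta)\epsilon}{|\langle0|\psi\rangle|^2}\big(|2\rangle\langle2|-|\psi\rangle\langle\psi|\big).$$
Since $\langle0|\rho|0\rangle=\theta\epsilon$, this is a state for small $\epsilon$, by $(*)$. Moreover $\|\mu-\rho\|_1\ge2\epsilon$ and $\operatorname{Tr}G(\mu-\rho)=\frac\kappa2\|\mu-\rho\|_1$.

We have $\langle0|G|0\rangle=\tau$ and $\operatorname{Tr}G=d\tau$, so $\operatorname{Tr}G\sigma_p=\tau$ for every real $p$. Therefore, for $p\ge0$,
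$$\|\sigma_p-\rho\|_1\ge2\operatorname{Tr}Q(\sigma_p-\rho)=\kappa\|\mu-\rho\|_1+2w(p-\theta\epsilon)\ge(\kappa-\theta)\|\mu-\rho\|_1 .$$
Let $U$ be Haar distributed on the unitaries commuting with $|0\rangle\langle0|$. These fix $\mu$, and averaging over them turns any state $\sigma$ into some $\sigma_p$ with $p\ge0$. By convexity,
$$\mathbb E\|\sigma-U\rho U^\dagger\|_1\ge(\kappa-\theta)\,\mathbb E\|\mu-U\rho U^\dagger\|_1 . \tag{6}$$
Take $\sigma=\mathcal R(\mu)$ and let $\theta\to0$. $\Box$

Inequality (6) has a statistical meaning. For $d\ge3$, there are ensembles of states for which a nonphysical guess has smaller mean trace distance than every physical guess. By Theorem 1, the supremum of this advantage is exactly $\kappa_d$.

***Worst-case damage for channels***—We identify a map $\Phi$ with its Choi matrix $\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. Candidates are Hermitian matrices with $\operatorname{Tr}_2\mu=I$, and channels are the positive semidefinite candidates. Now $\mathcal P(\mu)$ denotes the channel nearest to $\mu$ in the 2-norm. By the argument of [1], it is the ML channel under isotropic Gaussian noise.

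For Hermitian $X$, the diamond norm is the maximum of $\|(\sqrt\rho\otimes I)X(\sqrt\rho\otimes I)\|_1$ over states $\rho$ [11]. Choosing $\rho=I/d$ on one side and using Hölder's inequality on the other gives
$$\|X\|_1/d\le\|X\|_\diamond\le\min\{d\|X\|_\infty,\ \sqrt d\,\|X\|_2\}. \tag{7}$$
For input vectors $u,v$, the block $\langle u|X|v\rangle$ is the image of a rank-one matrix, so
$$\|\langle u|X|v\rangle\|_1\le\|u\|\,\|v\|\,\|X\|_\diamond . \tag{8}$$
Since a positive definite channel exists, the Lagrange conditions are necessary and sufficient. They say that a channel $J$ equals $\mathcal P(\mu)$ exactly when
$$J=\mu+Z-H\otimes I,\qquad Z\ge0,\quad ZJ=0,\quad H=\operatorname{Tr}_2Z/d \tag{9}$$
for some $Z$. The scalar shift in (1) has become a matrix $H\ge0$.

**Theorem 2**: Let $d\ge4$.

(a) The damage of the ML channel lies between $\dfrac{(d-2)^2\sqrt{d-1}}{48d}-1$ and $d^{3/2}$.

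(b) Choosing a nearest channel in diamond norm has damage at most $2$. Every rule has damage at least $2-5/d$.

*Proof:* (a) For any channel $J_0$, (7) and contraction in the 2-norm give
$$\|\mathcal P(\mu)-J_0\|_\diamond\le\sqrt d\,\|\mu-J_0\|_2\le d^{3/2}\|\mu-J_0\|_\diamond .$$

For the lower bound, put $m=d-2$ and let $j$ run from $2$ to $d-1$. Define
$$|k_j\rangle=\sqrt{1-\tfrac1d}\,|0,j\rangle+\frac{e^{2\pi ij/m}}{\sqrt d}|1,j\rangle,\qquad
|\phi\rangle=\frac1{\sqrt m}\sum_j|j,j\rangle,\qquad
|q\rangle=\frac{|0,1\rangle+|\phi\rangle}{\sqrt2}.$$
Let $\Pi$ project onto the span of $q$ and the $k_j$. None of these vectors involves output $0$, so
$$J=\big(I-\Pi+\operatorname{Tr}_2\Pi\otimes|0\rangle\langle0|\big)/d$$
is a channel whose kernel is the range of $\Pi$. Set
$$Z=\sum_j|k_j\rangle\langle k_j|+12|q\rangle\langle q|,\qquad H=\operatorname{Tr}_2Z/d,\qquad C=Z-H\otimes I .$$
By (9), the candidate $\mu=J-\epsilon C$ has $\mathcal P(\mu)=J$.

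The phases cancel in the partial trace, so $H$ is diagonal and positive definite, with $H_{00}\ge1+3/d$. The vectors $k_j$ and $q$ have disjoint supports, so the compression of $C$ to their span is diagonal. Its entries satisfy
$$\langle k_j|C|k_j\rangle\le1-(1-\tfrac1d)(1+\tfrac3d)<0,\qquad \langle q|C|q\rangle<12 .$$

We find a channel close to $\mu$ by mixing in a positive map, as in the robustness measures of [12]. Let $\nu=24/m$ and
$$E=24|\phi\rangle\langle\phi|+\nu|0,0\rangle\langle0,0|+\nu|1,0\rangle\langle1,0| .$$
Then $\operatorname{Tr}_2E=\nu I$ and $\Pi E\Pi=12|q\rangle\langle q|$. By $(*)$, $J_0=(\mu+\epsilon E)/(1+\epsilon\nu)$ is a channel for small $\epsilon$, and
$$\|\mu-J_0\|_\diamond=\epsilon\|\nu J_0-E\|_\diamond\le2\epsilon\nu .$$
On the other hand, (8) gives
$$\|J-\mu\|_\diamond\ge\epsilon\|\langle0|C|1\rangle\|_1=\epsilon m\sqrt{d-1}/d.$$
The triangle inequality finishes (a).

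(b) The upper bound is the triangle inequality. For the lower bound, let $\Omega=\sum_i|i,i\rangle/\sqrt d$, and let $f(X)=\langle\Omega|X|\Omega\rangle/d$ be the entanglement fidelity. The channel $J_*=d(I-|\Omega\rangle\langle\Omega|)/(d^2-1)$ has kernel spanned by $\Omega$. For a pure state $V=|v\rangle\langle v|$, with $\bar V=I-V$, define channels
$$M_v(\rho)=\bar V\rho\bar V+\operatorname{Tr}(V\rho)\,I/d,\qquad M_v'(\rho)=V\rho V+\operatorname{Tr}(\bar V\rho)\,I/d .$$
They satisfy $f(M_v-M_v')\ge(1-1/d)^2-2/d^2>\beta$, where $\beta=1-3/d$. Put
$$\mu=J_*-\epsilon\beta(\mathrm{id}-J_*),\qquad J_v=\mu+\epsilon(M_v-M_v').$$
By $(*)$ and unitary covariance, all the $J_v$ are channels for small $\epsilon$. Each is within $2\epsilon$ of $\mu$.

For a trace-preserving map $\Lambda$, the Haar average of $\langle v|\Lambda(V)|v\rangle$ is $(df(\Lambda)+1)/(d+1)$ [13]. Any channel has $f(\Lambda)\ge0$, while $f(\mu)=-\epsilon\beta$. So for each channel $\Lambda$ there is a $v$ with
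$$\langle v|(\Lambda-J_v)(V)|v\rangle\ge\epsilon\Big(\frac{d\beta}{d+1}+1-\frac1d\Big)\ge\epsilon\Big(2-\frac5d\Big).$$
As $(\Lambda-J_v)(V)$ is traceless, $\|\Lambda-J_v\|_\diamond\ge2\epsilon(2-5/d)$. $\Box$

***A channel damaged by spread-out noise***—The error in Theorem 2(a) was designed to be harmful. To handle random errors, we design the channel instead.

Let $d\ge6$ and $n=\lfloor d/2\rfloor-1$, so that $d/4\le n\le d/2$. Take disjoint sets $\mathcal A,\mathcal B\subset\{2,\dots,d-1\}$ of size $n$. Let $A,B$ be their coordinate projectors and $\bar A=I-A$. Define two projectors and two isometries from $\mathbb C^{\mathcal A}$,
$$F=A\otimes A,\qquad R=\bar A\otimes B,\qquad V_a=\sum_{j\in\mathcal A}|0,j\rangle\langle j|,\qquad V_b=\sum_{j\in\mathcal A}|j,1\rangle\langle j| .$$
Their four ranges are orthogonal, and none involves output $0$. For $0<\lambda\le1/(2d)$, put
$$K=\lambda R+\lambda(V_a+V_b)(V_a+V_b)^\dagger,\qquad J_0=K+(I-\operatorname{Tr}_2K)\otimes|0\rangle\langle0| . \tag{10}$$
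We have $0\le K\le2\lambda I$ and $\operatorname{Tr}_2K\le I/2$, so $J_0$ is a channel.

The idea is that noise in the block joining $F$ to $R$ makes the projection put weight on $F$. Trace preservation then forces a shift $H$ on the inputs in $\mathcal A$. Each shift is small, but the coherence between $V_a$ and $V_b$ passes all of them to the single input $0$, where they add up.

**Lemma 3**: There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le1$ and $0<\eta\le1/(2d^{3/2})$, and take $\lambda=\eta\sqrt d$ in (10). If a Hermitian $\Delta$ satisfies
$$\operatorname{Tr}_2\Delta=0,\qquad\|\Delta\|_\infty\le\eta,\qquad\|F\Delta R\|_1\ge\alpha\eta d^2,$$
then
$$\|\mathcal P(J_0+\Delta)-J_0\|_\diamond\ge(c\alpha^4\sqrt d-1)\,\eta d .$$

*Proof:* Let $\mu=J_0+\Delta$, and take $J,Z,H$ as in (9). Write
$$\hat H=H\otimes I,\qquad C=Z-\hat H,\qquad X=J-J_0=\Delta+C,\qquad \xi=\|X\|_\diamond+\eta d .$$
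We must show that $\xi\ge c\alpha^4\lambda d$. All implied constants below are absolute.

Since $\operatorname{Tr}_2X=0$ and $ZJ=0$, we have $\operatorname{Tr}CX=-\operatorname{Tr}ZJ_0$. Hence
$$\|X\|_2^2+\|C\|_2^2+2\operatorname{Tr}ZJ_0=\|\Delta\|_2^2\le\lambda^2d .$$
As $J_0\ge\lambda R+\frac12I\otimes|0\rangle\langle0|$, this yields
$$\|X\|_2,\ \|C\|_2\le\lambda\sqrt d,\qquad\operatorname{Tr}ZR\le\lambda d/2,\qquad\operatorname{Tr}Z(I\otimes|0\rangle\langle0|)\le\lambda/2. \tag{11}$$

*Step 1: upper bounds on $H$.* Let $u$ be a unit eigenvector of $H$ with eigenvalue $h\ge\lambda$, and let $x=|u,l\rangle$ for an output label $l$. Multiplying (9) by $J$ gives $J(J+h)x=J\mu x$, so $J^{1/2}x=J^{1/2}(J+h)^{-1}\mu x$. Since $t/(t+h)^2\le1/(4h)$ for $t\ge0$,
$$\langle x|J|x\rangle\le\|\mu x\|^2/(4h).$$
For $l\ne0$ we have $\|\mu x\|^2\le2\|Kx\|^2+2\eta^2\le4\lambda\langle x|J_0|x\rangle+2\eta^2$. Therefore
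$$\langle x|X|x\rangle\le\eta^2/(2\lambda)=\lambda/(2d).$$
For $l=0$, (11) gives $\langle x|X|x\rangle\le\eta+\lambda/2-h$. The sum over all $l$ vanishes, so $h\le\eta+\lambda\le2\lambda$. Because $Z$ is the negative part of $\mu-\hat H$, we obtain
$$\|H\|_\infty\le2\lambda,\qquad\|Z\|_\infty\le3\lambda. \tag{12}$$
Also $n\operatorname{Tr}\bar AH=\operatorname{Tr}R(Z-C)\le\lambda d/2+\lambda d^{3/2}$ by (11). Consequently
$$\|\bar AH\|_2^2\le2\lambda\operatorname{Tr}\bar AH=O(\lambda^2\sqrt d). \tag{13}$$

*Step 2: $H$ is large on $\mathcal A$.* Let $y=\operatorname{Tr}AH$. Since $FJ_0=0$ and $F\hat HR=0$, we have $F\Delta R=FJR-FZR$. The Cauchy–Schwarz inequality for the positive matrices $J$ and $Z$ gives
$$\alpha\eta d^2\le\sqrt{\operatorname{Tr}FJ\;\operatorname{Tr}RJ}+\sqrt{\operatorname{Tr}FZ\;\operatorname{Tr}RZ}. \tag{14}$$
Here $\operatorname{Tr}RJ\le2\lambda d^2$ and $\operatorname{Tr}RZ\le\lambda d/2$ by (11), and $\operatorname{Tr}FZ\le dy$ by (9).

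For $j\in\mathcal A$ and $l\ge2$, the entry $\langle j,l|J_0|j,l\rangle$ is zero. So trace preservation gives
$$\sum_{l\ge2}\langle j,l|J|j,l\rangle=-\sum_{l=0,1}\langle j,l|X|j,l\rangle\le2(H_{jj}+\eta),$$
and $\operatorname{Tr}FJ\le2(y+\eta d)$. The right side of (14) is thus at most $3d\sqrt{\lambda(y+\eta d)}$. It follows that
$$y+\eta d\ge\alpha^2\lambda d/9. \tag{15}$$

*Step 3: $\xi$ controls $H_{00}$.* Let $\Gamma=|0\rangle\langle0|\otimes B$, so that $J_0\Gamma=\lambda\Gamma$. From $ZJ=0$,
$$0=\lambda\operatorname{Tr}\Gamma Z+\operatorname{Tr}\Gamma(X-\Delta)X+\operatorname{Tr}\Gamma\hat HX .$$
We use the Hilbert space inequality
$$\operatorname{Re}\langle U,U'\rangle\ge-\tfrac14\|U-U'\|_2^2. \tag{16}$$
It shows that the middle term has real part at least $-\|\Delta\Gamma\|_2^2/4\ge-\lambda^2/4$. By (8) and (12), the last term has modulus at most $2\lambda\|X\|_\diamond$. Hence $\operatorname{Tr}\Gamma Z\le\lambda/4+2\|X\|_\diamond\le2\xi$, and
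$$nH_{00}=\operatorname{Tr}\Gamma(Z+\Delta-X)\le3\xi. \tag{17}$$

*Step 4: $\xi$ controls $y$.* Write $M_{ab}=V_a^\dagger MV_b$, and similarly for the other blocks. By (17), $\operatorname{Tr}Z_{aa}\le dH_{00}\le12\xi$. By (12), $\operatorname{Tr}Z_{bb}\le3\lambda d$. Therefore
$$z:=\|Z_{ab}\|_1\le6\sqrt{\lambda d\,\xi}. \tag{18}$$
Since $J_0(V_a-V_b)=0$ and $J\ge0$,
$$X_{bb}\ge-E,\qquad\text{where }E=X_{aa}-X_{ab}-X_{ba}.$$
Now $\hat H_{ab}=0$, so $X_{ab}=\Delta_{ab}+Z_{ab}$. Also $\|X_{aa}\|_1\le\|X\|_\diamond$ by (8). Thus $\|E\|_1\le\xi+2z$, and
$$y=\operatorname{Tr}\hat H_{bb}=\operatorname{Tr}(Z_{bb}+\Delta_{bb}-X_{bb})\le\operatorname{Tr}Z_{bb}+2\xi+2z. \tag{19}$$

It remains to bound $\operatorname{Tr}Z_{bb}$. Put $T=I-V_bV_b^\dagger$. Using $J_0V_b=\lambda(V_a+V_b)$, expand $\operatorname{Tr}V_b^\dagger ZJV_b=0$ as
$$0=\lambda\operatorname{Tr}Z_{bb}+\lambda\operatorname{Tr}Z_{ba}+\operatorname{Tr}Z_{bb}X_{bb}+\langle TZV_b,\,TXV_b\rangle .$$
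The second term has modulus at most $\lambda z$. The third is at least $-3\lambda\|E\|_1$. By (16) and (13), the fourth has real part at least
$$-\tfrac14\|T(\Delta-\hat H)V_b\|_2^2\ge-\tfrac12\big(\eta^2n+\|\bar AHA\|_2^2\big)\ge-O(\lambda^2\sqrt d).$$
Since $\lambda\sqrt d=\eta d\le\xi$, we conclude that $\operatorname{Tr}Z_{bb}=O(\xi+z)$. Combining this with (15), (18) and (19) gives
$$\alpha^2\lambda d=O\big(\xi+\sqrt{\lambda d\,\xi}\big),$$
and so $\xi\ge c\alpha^4\lambda d$. $\Box$

***Gaussian noise and shot noise***—In the model of [1], every free coefficient of the Choi matrix receives independent Gaussian noise of the same variance. Thus $\mu=J_0+\Delta$, where $\Delta$ has variance $s^2$ along each vector of an orthonormal basis of the Hermitian matrices with $\operatorname{Tr}_2\Delta=0$. In this section, $c,C_1,d_0$ denote positive absolute constants.

**Theorem 3**: Let $d\ge d_0$ and $s>0$. With probability at least $1-e^{-cd^2}$, the following both hold.

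(a) For every true channel $J_0$,
$$\|\mu-J_0\|_\diamond\le6sd^2,\qquad\|\mathcal P(\mu)-J_0\|_\diamond\le6sd^{5/2}.$$

(b) If $s\le d^{-5/2}/12$ and $J_0$ is the channel (10) with $\lambda=6sd^{3/2}$, then
$$\|\mathcal P(\mu)-J_0\|_\diamond\ge c\,sd^{5/2}.$$

*Proof:* We can write $\Delta=s(G-\operatorname{Tr}_2G\otimes I/d)$, where $G$ is a $d^2\times d^2$ matrix from the Gaussian unitary ensemble, with entries of variance one. Its norm has mean $(2+o(1))d$ and is a 1-Lipschitz function of standard Gaussians, so it exceeds $3d$ with probability $e^{-\Omega(d^2)}$ [14]. Outside this event, $\|\Delta\|_\infty\le\eta:=6sd$. Part (a) follows from (7) and contraction in the 2-norm.

The block $F\Delta R=sFGR$ has $n^3(d-n)\ge d^4/128$ independent complex Gaussian entries of variance $s^2$. Except with probability $e^{-\Omega(d^4)}$, its squared 2-norm is at least $s^2d^4/256$. Then
$$\|F\Delta R\|_1\ge\|F\Delta R\|_2^2/\eta\ge\eta d^2/9216, \tag{20}$$
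and Lemma 3 gives (b). $\Box$

At $s=d^{-5/2}/12$, the raw data are within $1/(2\sqrt d)$ of this channel, and a diamond-nearest channel to the data is within $1/\sqrt d$. The error of the ML channel stays bounded away from zero as $d\to\infty$.

Lemma 3 is deterministic, so it also applies to measurement counts. Consider the following scheme, of the kind used in [6,8]. In each of $N$ shots, draw a Haar-random unit vector $v$, send its complex conjugate through the channel, and measure in a Haar-random basis. If the outcome is the vector $u$, record
$$Y=d\,\big[(d+1)|v\rangle\langle v|-I\big]\otimes\big[(d+1)|u\rangle\langle u|-I\big].$$
The pair $(v,u)$ has density $g=d\langle v,u|J_0|v,u\rangle$ with respect to product Haar measure. The identity
$$d\int\langle u|M|u\rangle\big[(d+1)|u\rangle\langle u|-I\big]\,du=M$$
shows that $\mathbb EY=J_0$. Let $\bar Y$ be the sample mean and put $\mu=\bar Y-(\operatorname{Tr}_2\bar Y-I)\otimes I/d$. Then $\mathcal P(\mu)$ is also the channel nearest to $\bar Y$ in the 2-norm. It is linear inversion with a final projection [5], called direct projection in [6].

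**Theorem 4**: Let $d\ge d_0$.

(a) If $N\ge d^6$, then for each true channel, with probability at least $1-e^{-d^2}$,
$$\|\mu-J_0\|_\diamond\le C_1\sqrt{d^6/N},\qquad\|\mathcal P(\mu)-J_0\|_\diamond\le C_1\sqrt{d^7/N}.$$

(b) If $N\ge4C_1^2d^7$, there is a channel, depending on $d$ and $N$, for which with probability at least $c$,
$$\|\mathcal P(\mu)-J_0\|_\diamond\ge c\sqrt{d^7/N}.$$

*Proof:* A Haar-random $u$ satisfies $\mathbb E|\langle0|u\rangle|^{2k}\le k!/d^k$. Applying this and convexity to each tensor factor gives, for $M\ge0$,
$$\int\langle v,u|M|v,u\rangle^k\,dv\,du\le(k!)^2(\operatorname{Tr}M/d^2)^k. \tag{21}$$
In particular, $\int g^2\le4$.

Fix a unit vector $x$. The quantity $\langle x|Y|x\rangle/d$ is a signed sum of four forms $\langle v,u|M|v,u\rangle$, each with $M\ge0$ and $\operatorname{Tr}M\le(d+1)^2$. By (21) with $k=4$ and Cauchy–Schwarz against $g$, we get $\mathbb E\langle x|Y|x\rangle^2=O(d^2)$. Also $\|Y\|_\infty=d^3$. Bernstein's inequality [15] gives
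$$\Pr\big[|\langle x|(\bar Y-J_0)|x\rangle|>t\big]\le2\exp\big[-\Omega\big(N\min\{t^2/d^2,\ t/d^3\}\big)\big].$$
Take a union bound over a $1/4$-net of at most $9^{2d^2}$ unit vectors. For $N\ge d^6$ and $C_1$ large enough, $\Delta=\mu-J_0$ then satisfies
$$\|\Delta\|_\infty\le2\|\bar Y-J_0\|_\infty\le\eta:=C_1d^2/\sqrt N$$
with probability at least $1-e^{-d^2}$. Part (a) follows as before.

For (b), we have $\eta\le1/(2d^{3/2})$, and we use the channel of Lemma 3. The block $F\Delta R$ is the mean of $N$ independent copies of the centered matrix
$$FYR=d(d+1)^2\,A|v\rangle\langle v|\bar A\otimes A|u\rangle\langle u|B .$$
Its 2-norm is always $O(d^3)$. Under Haar measure, each of $\|Av\|^2,\|\bar Av\|^2,\|Au\|^2,\|Bu\|^2$ has mean at least $1/4$ and variance $O(1/d)$. Since $\int g^2\le4$, all four exceed $1/8$ with probability $1-O(d^{-1/2})$ in the experiment.

Expanding the moments of a sum of independent centered vectors now gives
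$$\mathbb E\|F\Delta R\|_2^2=\Theta(d^6/N),\qquad\mathbb E\|F\Delta R\|_2^4=O(d^{12}/N^2).$$
By the Paley–Zygmund inequality, $\|F\Delta R\|_2^2=\Omega(\eta^2d^2)$ with probability bounded below by an absolute constant. Intersect this event with $\|\Delta\|_\infty\le\eta$. The first inequality in (20) then verifies the hypothesis of Lemma 3 with an absolute $\alpha$. $\Box$

***Discussion***—For states, the algorithm of [1] has an optimality property that does not depend on the noise being Gaussian. In every dimension, it does the least worst-case damage in trace distance that any rule can. Any bound on the trace-norm error of a candidate passes to its ML state at a cost of less than $4/3$.

For channels, the same projection can lose a power of the dimension. When a diamond-norm guarantee is wanted, one can project in that norm instead. This is a semidefinite program, and by Theorem 2(b) its factor $2$ is asymptotically optimal.

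The polynomial lower bounds are asymptotic, and we have not optimized their constants. In Theorems 3 and 4 the bad channel depends on the noise level, so these theorems determine the worst case over channels and not the low-noise limit for a fixed channel. Theorem 4 concerns the direct 2-norm projection. It does not address multinomial maximum likelihood or the two-step projection of [6].
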